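# Phase Retrieval for Sparse Signals: Uniqueness from Matched Triangles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many instruments record the magnitude of a Fourier transform and lose its phase. When does the magnitude determine a sparse signal? Ranieri, Chebira, Lu and Vetterli studied this question for signals whose autocorrelation has no collisions, starting from the Bekir–Golomb classification of sets with equal differences.

We derive their uniqueness theorem from a three-line lemma on triples of points. The argument works in every dimension and lists all exceptional signals. The list corrects two of their claims, one on signed coefficients and one on higher dimensions. Like the original proof, ours quotes the Bekir–Golomb theorem, which we do not reprove. Without that theorem, we prove almost sure uniqueness for every number of deltas, and uniqueness under either of two explicit conditions.

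## I. Introduction

In crystallography, speckle imaging and channel estimation, the unknown is often a short list of positions and amplitudes, and the data are Fourier magnitudes. Recovering the list is the sparse *phase retrieval* (PR) problem. The data reveal the differences between the positions, but not which pair produced each difference.

The main theorem of Ranieri et al. [1, Theorem 2] concerns a signal with $N$ deltas on the line whose differences are all distinct. It asserts uniqueness when $N\ne6$, uniqueness when $N=6$ and the coefficients are not all equal, and almost sure uniqueness otherwise. The proof combines the classification of Bekir and Golomb [2] with a rank computation for two systems of fifteen equations and a rank-one matrix completion. Higher dimensions are treated by reconstruction from several projections.

We replace both computations by one observation. If three positions of one solution are congruent to three positions of another, the corresponding coefficients agree up to a common sign. One application recovers the coefficients on a known support, and four applications settle the six-point case.

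**What is not achieved.** For unit coefficients, the assertion for $N\neq6$ is itself the Bekir–Golomb theorem for $N\ne6$. That theorem contains the main combinatorial difficulty, and we have not found an independent proof of it. Theorems 2 and 3 below therefore simplify the passage from [2] to phase retrieval, but fall short of a proof from first principles. Theorems 4 and 5 use no result of [1] or [2]. They prove the almost sure assertion in full, and the other two assertions under additional hypotheses.

## II. Problem Statement

### A. PR for sparse signals

A *signal with $N$ deltas* is a sum
$$f=\sum_{x\in\mathcal X}c(x)\,\delta_x ,$$
where $\mathcal X\subset\mathbb R^D$ has $N\geq1$ elements and the coefficients are real and nonzero. Discrete signals are the case $\mathcal X\subset\mathbb Z^D$. Knowing $|\widehat f|$ amounts to knowing the autocorrelation function (ACF)
$$\sum_{x,x'\in\mathcal X}c(x)c(x')\,\delta_{x-x'} .$$

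A *congruence* is a map $x\mapsto\tau\pm x$. Two signals are *equivalent* if they differ by a congruence and a global sign. Equivalent signals have the same ACF.

We say that PR for $f$ has a *unique solution* if every signal with at most $N$ deltas and the same ACF is equivalent to $f$. Some restriction on the competing signal is necessary: $\delta_0-4\delta_2$ and $2\delta_0+3\delta_1-2\delta_2$ have the same ACF.

### B. Collisions

**Definition 1 (Collision-free).** The set $\mathcal X$, and any signal supported on it, is *collision-free* if the $N(N-1)$ differences $x-x'$ with $x\ne x'$ are distinct.

Throughout, $f$ is collision-free, and
$$g=\sum_{y\in\mathcal Y}d(y)\,\delta_y$$
is a signal with at most $N$ deltas and the same ACF. This ACF has $N(N-1)$ deltas away from the origin. Hence $\mathcal Y$ has exactly $N$ points, is collision-free, and has the same differences as $\mathcal X$. Comparing coefficients gives
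$$c(x)c(x')=d(y)d(y')\quad\text{whenever }x-x'=y-y'\ne0, \tag{1}$$
$$\sum_x c(x)^2=\sum_y d(y)^2. \tag{2}$$

## III. Literature Review

### A. The turnpike problem

Recovering a set from its differences is known as the turnpike problem. Piccard claimed that a collision-free set on the line is determined up to congruence. Bloom [3] found a six-point counterexample, which lies in a two-parameter family [4]. Gilbert and Postpischil [5] gave a planar model of this family and excluded seven to twelve points by computer. Bekir and Golomb [2] then ruled out all further examples.

Xia and Xu [6] transfer the case $N\ne6$ from the integers to the reals. Proposition 1 below is a transfer of the same kind that retains the exceptional family. The proof of Theorem 4 works inward from the largest differences, as does the backtracking algorithm of Lemke, Skiena and Smith [7].

### B. Sparse PR

The closest work is [1], where the supports are determined first and the coefficients second. We keep that order. Beinert and Plonka [8] prove, without the classification, that a collision-free signal on the line is determined if its first and last coefficients have different moduli. Recovering a coefficient from three pairwise products, the idea behind Lemma 1, is standard and also occurs in their reconstruction.

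Generic recovery of point sets from distances is also known; see Boutin and Kemper [9]. Theorem 4 gives a short route to the almost sure statement needed here, through a test on the ACF. The power-sum identity in the proof of Theorem 5 is familiar from the Selfridge–Straus problem of recovering numbers from their pairwise sums [10].

## IV. Uniqueness of Sparse PR

The following lemma controls the coefficients. The other proofs are in the Appendix.

**Lemma 1.** *Suppose a congruence $\varphi$ maps a set $\mathcal T\subset\mathcal X$ of at least three points into $\mathcal Y$. Then there is a sign $\varepsilon$ with $d(\varphi(x))=\varepsilon c(x)$ for all $x\in\mathcal T$.*

*Proof.* Put $\rho(x)=d(\varphi(x))/c(x)$. By (1), $\rho(x)\rho(x')=1$ for distinct $x,x'\in\mathcal T$. Comparing both with a third point gives $\rho(x)=\rho(x')$. So $\rho$ is a constant whose square is $1$. ∎

**Corollary 1.** *If $\mathcal X$ and $\mathcal Y$ are congruent, then $f$ and $g$ are equivalent.*

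*Proof.* For $N\ge3$, take $\mathcal T=\mathcal X$. For $N=2$, (1) and (2) give $(c_1\pm c_2)^2=(d_1\pm d_2)^2$, so $(d_1,d_2)$ is $\pm(c_1,c_2)$ or $\pm(c_2,c_1)$. For $N=1$, use (2). ∎

### A. Uniqueness condition: one dimension

Given parameters $p,q$, signs $s,t\in\{\pm1\}$ and a real number $C\neq0$, define points and coefficients by
$$
\begin{array}{c|cccccc}
n&1&2&3&4&5&6\\\hline
x_n&0&p&q-2p&2q-2p&2q&3q-p\\
c_n/C&1&s&t&1&1&st\\\hline
y_n&0&p&q+2p&2q-p&2q+p&3q-p\\
d_n/C&1&s&t&s&s&st
\end{array}\tag{3}
$$

**Definition 2 (Bloom pairs and signals).** Two six-point sets form a *Bloom pair* if, for some $p,q$, one is congruent to $\{x_n\}$ and the other to $\{y_n\}$. A *Bloom signal* is a signal with six deltas equivalent to $\sum c_n\delta_{x_n}$ or to $\sum d_n\delta_{y_n}$ for some choice of the parameters.

The result we quote is the following.

**Theorem 1 (Bekir and Golomb [2]).** *Two finite collision-free sets of integers with the same differences are congruent or form a Bloom pair.*

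Together with Lemma 1, it yields the main theorem and its exact set of exceptions.

**Theorem 2.** *Let $f$ be a collision-free signal on $\mathbb R$ with $N$ deltas. PR for $f$ has a unique solution if and only if $f$ is not a Bloom signal. In particular, the solution is unique*

- *whenever $N\ne6$;*
- *whenever $N=6$ and the moduli $|c(x)|$ are not all equal;*
- *for almost every support with $N=6$, whatever the coefficients.*

For coefficients of one sign, the second item is exactly the second assertion of [1, Theorem 2]. For mixed signs, that assertion is false as printed. Taking $(p,q)=(1,6)$ and $(s,t)=(-1,1)$ gives
$$\delta_0-\delta_1+\delta_4+\delta_{10}+\delta_{12}-\delta_{17},\qquad
\delta_0-\delta_1+\delta_8-\delta_{11}-\delta_{13}-\delta_{17}.$$
These signals are collision-free and inequivalent, and they have the same ACF.

### B. Uniqueness condition: $D$ dimensions

Table (3) and Definition 2 make sense for $p,q\in\mathbb R^D$. A single linear map over $\mathbb Q$ carries the classification to this setting.

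**Proposition 1.** *Theorem 1 holds for subsets of $\mathbb R^D$, for every $D\ge1$.*

**Theorem 3.** *Theorem 2 holds for signals on $\mathbb R^D$, for every $D\ge1$.*

The exceptions persist when $D\ge2$, contrary to [1, Theorem 4]. Take $p=(1,0)$, $q=(0,1)$ and unit coefficients. The support
$$\{(0,0),(1,0),(-2,1),(-2,2),(0,2),(-1,3)\}$$
spans the plane. It is collision-free, because $(m,n)\mapsto m+6n$ maps it onto the collision-free set $\{0,1,4,10,12,17\}$. The signal is nevertheless a Bloom signal.

### C. Uniqueness conditions that do not use the classification

The first condition involves only the positions of the deltas in the ACF. For $D>1$, order $\mathbb R^D$ lexicographically.

**Theorem 4.** *Let $f$ be collision-free with $N\ge3$, and let $L$ and $L-\alpha$ be the largest and second largest differences of its support. If the positive differences contain no progression $\beta-\alpha,\ \beta,\ \beta+\alpha$, then PR for $f$ has a unique solution. For every $N\geq 3$ and $D\ge1$, almost every support satisfies these hypotheses.*

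For $N\le2$ the supports are always congruent, so Corollary 1 already gives uniqueness.

The second condition involves only the coefficients.

**Theorem 5.** *Let $f$ be collision-free, and let $w_1>\dots>w_K$ be the distinct moduli of its coefficients, where $K\ge2$. Suppose that $w_k/w_l=w_1/w_2$ only for $(k,l)=(1,2)$. Then PR for $f$ has a unique solution.*

Each modulus may occur any number of times. In particular, Theorem 5 covers every collision-free signal with exactly two distinct moduli.

## V. Conclusions

Given the classification of supports, matched triples of points determine all ambiguities of collision-free PR. In every dimension, the ambiguous signals are the Bloom signals. Almost sure uniqueness needs no classification, and neither does uniqueness under the conditions of Theorems 4 and 5. What remains missing is a comparably short proof of Theorem 1.

## Appendix

### A. Proof of Proposition 1

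Let $\mathcal X,\mathcal Y\subset\mathbb R^D$ be finite collision-free sets with the same differences. Each of the following properties is expressed by finitely many homogeneous linear equations in their points, with integer coefficients:

- two specified points, or two specified differences, coincide;
- the sets are congruent, with a specified labeling and orientation;
- the sets form a Bloom pair, with specified labelings and orientations.

For the last two, subtract a base point from each set to remove translations. For the last, also eliminate the parameters by $p=x_2-x_1$ and $q=x_3+2x_2-3x_1$.

There are finitely many such equations in all. Evaluate their left sides at the given points. This gives finitely many vectors in the rational span $V$ of $\mathcal X\cup\mathcal Y$. The dual of $V$ is not a finite union of proper subspaces, so some $\mathbb Q$-linear map $\pi:V\to\mathbb Q$ vanishes on none of the nonzero vectors among them. Scale $\pi$ so that $\pi(\mathcal X\cup\mathcal Y)\subset\mathbb Z$.

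Each equation now holds for the points exactly when it holds for their images. So Theorem 1 applies to the images, and its conclusion passes back to $\mathcal X$ and $\mathcal Y$. ∎

### B. Proof of Theorems 2 and 3

The points in (3) contain four pairs of translated triangles:
$$
\begin{aligned}
(y_1,y_2,y_6)&=(x_1,x_2,x_6),\\
(y_2,y_4,y_5)&=(x_1,x_4,x_5)+p,\\
(y_1,y_3,y_5)&=(x_3,x_5,x_6)+2p-q,\\
(y_3,y_4,y_6)&=(x_2,x_3,x_4)+p+q.
\end{aligned}\tag{4}
$$

*Only Bloom signals are ambiguous.* Suppose $g$ is not equivalent to $f$. By Corollary 1 and Proposition 1, their supports form a Bloom pair. After applying congruences and possibly exchanging the signals, the supports are $\{x_n\}$ and $\{y_n\}$. Write $c_n=c(x_n)$ and $d_n=d(y_n)$.

Apply Lemma 1 to each line of (4), and replace $g$ by $-g$ if needed to make the first sign positive. For some signs $s,t,r$,
$$
\begin{aligned}
(d_1,d_2,d_6)&=(c_1,c_2,c_6),&(d_2,d_4,d_5)&=s\,(c_1,c_4,c_5),\\
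(d_1,d_3,d_5)&=t\,(c_3,c_5,c_6),&(d_3,d_4,d_6)&=r\,(c_2,c_3,c_4).
\end{aligned}\tag{5}
$$
Every $d_n$ occurs twice. Put $C=c_1$ and compare the two expressions for $d_2,d_1,d_4,d_3,d_6$ in turn:
$$c_2=sC,\qquad c_3=tC,\qquad c_4=c_5=rstC,\qquad c_6=stC.$$
The two expressions for $d_5$ then give $r=st$. So the coefficients are those of (3), and both signals are Bloom signals.

*Collision-free Bloom signals are ambiguous.* Take the two signals in (3). They satisfy (5) with $r=st$. Thus the triangles (4) match twelve of the fifteen pairs in each support, with equal differences and equal products of coefficients. The remaining pairs satisfy
$$x_3-x_1=y_6-y_5,\qquad x_5-x_2=y_4-y_1,\qquad x_6-x_4=y_3-y_2,$$
and their products on both sides are $tC^2$, $sC^2$ and $stC^2$, respectively. Both sums of squares are $6C^2$. Hence the ACFs agree, and if one support is a collision-free six-point set, so is the other.

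A congruence from $\{x_n\}$ to $\{y_n\}$ must take each pair to the unique pair with the same difference up to sign. By the first two lines of (4), a translation would have to be both $0$ and $p\neq0$. By the first line, a reflection would send both $x_2$ and $x_6$ to $y_1$. So the signals are inequivalent.

The first two items of Theorem 2 follow because a Bloom signal has six coefficients of equal modulus. The third is contained in Theorem 4. ∎

### C. Proof of Theorem 4

Suppose $g$ is not equivalent to $f$. By Corollary 1, the supports are not congruent. We will find the progression.

Translate both supports to have minimum $0$ and maximum $L$. In each, the second largest difference $L-\alpha$ involves an endpoint. Reflecting either support by $x\mapsto L-x$ if needed, we may assume that both contain $\alpha$. Then
$$\text{every point of either support, other than $0$ and $L$, lies in }[\alpha,L-\alpha). \tag{6}$$
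The value $L-\alpha$ is excluded because it would repeat a difference.

Call a point *unshared* if it belongs to exactly one support. Such points exist. Each positive difference is realized by one pair in $\mathcal X$ and one pair in $\mathcal Y$. If either pair lies in $\mathcal X\cap\mathcal Y$, the two pairs coincide. So if one of them contains an unshared point, both do.

Let $[\beta,L-\beta]$ be the smallest interval of this form containing all unshared points. One of its ends is unshared, and realizes the difference $L-\beta$ together with $0$ or $L$. In the other support, that difference is realized by points $u\le\beta$ and $v\ge L-\beta$. One of these is unshared, so it is the other end of the interval. Exchanging the supports if needed, which does not change their differences, we obtain
$$\beta\in\mathcal X\setminus\mathcal Y,\qquad L-\beta\in\mathcal Y\setminus\mathcal X,\qquad \alpha<\beta<L-\beta.$$

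The points $\alpha$ and $L-\beta$ of $\mathcal Y$ have difference $L-\alpha-\beta$. Let $x<x'$ realize it in $\mathcal X$. One of $x,x'$ is unshared.

- If $x$ is unshared, then $x\ge\beta$, so $x'\ge L-\alpha$. By (6), $x'=L$ and $x=\alpha+\beta$. Then $x-\beta=\alpha-0$ is a collision in $\mathcal X$, which is impossible.
- So $x'$ is unshared. Then $x'<L-\beta$, so $x<\alpha$. By (6), $x=0$ and $x'=L-\alpha-\beta$.

Thus $\beta-\alpha$, $\beta$ and $L-x'=\beta+\alpha$ are positive differences of $\mathcal X$, as required.

For the last assertion, note that the points $z_1<\dots<z_N$ of almost every support are linearly independent over $\mathbb Q$. Such a support is collision-free. After a possible reflection, $\alpha=z_2-z_1$. By independence, two positive differences differ by $\alpha$ only if they are $z_n-z_2$ and $z_n-z_1$ for some $n$. The middle term of a progression would therefore have both forms $z_n-z_1$ and $z_m-z_2$, which is a collision. ∎

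### D. Proof of Theorem 5

*Step 1: the moduli of $f$ and $g$ agree.* Let $P(\lambda)=\sum|c(x)|^\lambda$ and $Q(\lambda)=\sum|d(y)|^\lambda$. By (1),
$$P(\lambda)^2-P(2\lambda)=Q(\lambda)^2-Q(2\lambda).$$
By (2), $P(2)=Q(2)$. Positivity then gives $P=Q$ successively at $1,\frac12,\frac14,\dots$. Both functions are entire, so they are identical. Since distinct exponentials are linearly independent, $f$ and $g$ have the same moduli with the same multiplicities.

Let $\mathcal X_k$ and $\mathcal Y_k$ be the sets of points carrying modulus $w_k$. Let $F_k$ and $G_k$ be the Fourier transforms of $\sum_{x\in\mathcal X_k}\delta_x$ and $\sum_{y\in\mathcal Y_k}\delta_y$. From (1) and $|\mathcal X_k|=|\mathcal Y_k|$, for every $w>0$,
$$\sum_{w_kw_l=w}F_k\overline{F_l}=\sum_{w_kw_l=w}G_k\overline{G_l}. \tag{7}$$

*Step 2: the two highest levels coincide.* By hypothesis, $w_2^2$ is not of the form $w_1w_l$. So (7), with $w=w_1^2$, $w_2^2$ and $w_1w_2$, gives
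$$|F_1|=|G_1|,\qquad |F_2|=|G_2|,\qquad \operatorname{Re}F_1\overline{F_2}=\operatorname{Re}G_1\overline{G_2}.$$
Complex numbers with the same modulus and real part are equal or conjugate. Hence
$$(F_1\overline{F_2}-G_1\overline{G_2})(F_1\overline{F_2}-\overline{G_1}G_2)=0.$$
Both factors are real-analytic, so one vanishes identically. After reflecting $g$ if needed, it is the first. Therefore $\mathcal X_k-\mathcal X_l=\mathcal Y_k-\mathcal Y_l$ for $k,l\in\{1,2\}$.

Choose uniformly at random one of the $|\mathcal X_1||\mathcal X_2|$ quadruples
$$(x,x',y,y')\in\mathcal X_1\times\mathcal X_2\times\mathcal Y_1\times\mathcal Y_2\quad\text{with}\quad x-x'=y-y'.$$
Each of the pairs $(x,x')$, $(y,y')$, $(x,y')$ and $(y,x')$ determines the quadruple. For the first two, this is the absence of collisions. For the last two, distinct quadruples sharing the pair would give a nonzero element of
$$(\mathcal Y_1-\mathcal Y_1)\cap(\mathcal X_2-\mathcal X_2)\quad\text{or}\quad(\mathcal X_1-\mathcal X_1)\cap(\mathcal Y_2-\mathcal Y_2).$$
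Both sets equal $(\mathcal X_1-\mathcal X_1)\cap(\mathcal X_2-\mathcal X_2)=\{0\}$.

By counting, each of the four pairs is uniform on its product set, so its two entries are independent. The vector $z=y-x=y'-x'$ therefore satisfies
$$\mathbb E\|z\|^2=\mathbb E\langle y-x,\,y'-x'\rangle=\langle\mathbb E(y-x),\,\mathbb E(y'-x')\rangle=\|\mathbb Ez\|^2 .$$
So $z$ is constant. After translating $g$, we have $\mathcal X_1=\mathcal Y_1$ and $\mathcal X_2=\mathcal Y_2$.

*Step 3: the other levels coincide.* Let $m\ge3$, assume $\mathcal X_k=\mathcal Y_k$ for all $k<m$, and put $H=F_m-G_m$. Apply (7) with $w=w_1w_m$ and with $w=w_2w_m$. By hypothesis, the second product is not of the form $w_1w_l$. Thus any other unordered pair of indices giving either product has both indices below $m$, and its terms cancel. What remains is
$$\operatorname{Re}H\overline{F_1}=\operatorname{Re}H\overline{F_2}=0.$$

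If $H$ is not identically zero, then $F_1\overline{F_2}$ is real on the dense set where $H\ne0$, and hence everywhere. This gives $\mathcal X_1-\mathcal X_2=\mathcal X_2-\mathcal X_1$, which produces a collision. So $H=0$ and $\mathcal X_m=\mathcal Y_m$.

By induction $\mathcal X=\mathcal Y$, and Corollary 1 completes the proof. ∎
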